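# Generalizing the Gittins Index: Near-Optimal Bayesian Bandits for Nonlinear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The *g-regret* of a bandit algorithm charges $g(\Delta)$ for every pull of an arm with sub-optimality gap $\Delta$. We study how to minimize it under a given prior with independent arms. For linear $g$, the Gittins index solves the problem. For nonlinear $g$, the loss couples all the arms, and we show that no index algorithm is optimal. Our main result is that Gittins' theorem nevertheless holds up to a constant factor *if and only if* $g$ is doubling, i.e., $g(2x) = O(g(x))$. A single rule, `g-Gittins`, attains the guarantee, with a factor independent of the prior, the observation model, the number of arms, and the discount. The factor is $4$ for subadditive (in particular, concave) functions, which is tight for this rule, and $11$ for the squared gap. The result extends to finite horizons, and the indices of finite-state arms are computable in polynomial time. In contrast, when $g$ ignores gaps below a threshold, approximating the optimal $g$-regret is as hard as a gap version of Densest $k$-Subgraph.

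## 1. Introduction

In a *multi-armed bandit* (MAB), an agent repeatedly pulls one of $K$ arms with unknown means $\mu_1,\dots,\mu_K$. Let $\mu^* := \max_i \mu_i$, and let $\Delta_i := \mu^*-\mu_i$ be the gap of arm $i$. The traditional regret sums the gaps of the pulled arms $I_1, I_2,\dots$. Mussi and Metelli (2025) proposed to sum $g(\Delta_{I_t})$ instead, where $g$ describes how the agent perceives an error. They proved that, up to constants, `UCB1` is asymptotically optimal for every $g$ with $g(0)=0$ and `MOSS` is minimax optimal for $g=(\cdot)^\alpha$. Neither algorithm looks at $g$.

The question behind that work is whether the perception of errors should change how an agent explores. The two benchmarks above examine it in the limit of long horizons and on the hardest instance. We examine it problem by problem: given a prior, the algorithm must be nearly as good as the best algorithm for that prior and that $g$.

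For independent arms, we know of such a guarantee for two perceptions only. For linear $g$, the index rule of Gittins (1979) is optimal under discounting. For the number of mistakes, Thompson sampling is within a factor $2$ of optimal (Sellke and Valiant, 2026), as conjectured by Guha and Munagala (2014). The linear case is special because $\mu^*$ separates from the objective, leaving a reward that depends on the pulled arm alone. For other $g$, this separation fails.

**Example 1.** *Let $g=(\cdot)^2$ and consider one round. Let $\mu_1=0$, and let $\mu_2$ be $1$ with probability $0.6$ and $-1$ otherwise. If $\mu_3=-1$, the expected losses of the three arms are $(0.6,\,0.4,\,2.8)$. If $\mu_3$ is uniform on $\{-1,1\}$, they are $(0.8,\,1,\,1.4)$. Arm 3 is the worst arm in both cases, yet it decides which of the other two should be pulled.*

Thus, arms cannot be ranked exactly by looking at them one at a time. We determine when they can be ranked approximately.

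**Original Contributions.**

- In Section 2, we define the Bayesian $g$-regret and prove two impossibility results. One algorithm can be near-optimal for two perceptions only if they agree up to constants (Theorem 1). An index algorithm can be optimal only if $g$ is linear, and near-optimal only if $g$ is doubling (Theorem 2).
- In Section 3, we introduce `g-Gittins` and prove the main result. If $g(x+y)\le\Lambda(g(x)+g(y))$, its discounted $g$-regret is at most $1+\Lambda+2\Lambda^2$ times the optimum, for every prior with independent arms (Theorem 3).
- In Section 4, we treat finite horizons and nonincreasing round weights (Theorem 5).
- In Section 5, we prove a hardness result for threshold perceptions (Theorem 6) and give a polynomial-time algorithm for doubling ones (Theorem 7).

Appendices A, B, and C contain the full proofs for Sections 3, 4, and 5.

## 2. The Bayesian g-Regret

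We first define the objective (Section 2.1) and then identify a necessary condition on $g$ (Section 2.2).

### 2.1 Definition of Bayesian g-Regret

There are $K\ge2$ arms. Arm $i \in [\![K]\!] := \{1,\dots,K\}$ has a hidden real value $\mu_i$, and its $n$-th pull reveals an observation $X_{i,n}$ in a standard Borel space. A *prior* is a law under which the $K$ sequences $(\mu_i,X_{i,1},X_{i,2},\dots)$ are independent. The joint law within an arm is arbitrary. The usual stochastic bandit is the case of conditionally i.i.d. observations with mean $\mu_i$.

An algorithm knows the prior. It chooses $I_t$ from the past observations and, possibly, internal randomness.

A *perception* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ that is not identically zero. It need not be continuous. We write $(\cdot)^0$ for $\mathbb 1\{\cdot>0\}$. We assume $\mathbb E[g(|\mu_i|)]<\infty$ for every $i$.

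**Definition 1** (Bayesian $g$-regret). *Let $w=(w_t)_{t\ge1}$ be nonnegative weights with positive finite sum. The Bayesian $g$-regret of an algorithm $\mathfrak A$ and its optimal value are*

$$R_g(\mathfrak A,w):=\mathbb E\Big[\sum_{t\ge1}w_t\,g(\Delta_{I_t})\Big],\qquad R_g^*(w):=\inf_{\mathfrak A}R_g(\mathfrak A,w).$$

*The algorithm is $C$-competitive if $R_g(\mathfrak A,w)\le C\,R^*_g(w)$ for every $K$ and every prior.*

We write $\gamma$ in place of $w$ when $w_t=\gamma^{t-1}$ with $\gamma\in(0,1)$, and $T$ when $w_t=\mathbb 1\{t\le T\}$. No additive error is allowed, although $R_g^*$ can be arbitrarily small.

**Definition 2** (Index algorithm). *An index algorithm pulls the arm with the largest score, breaking ties toward the smallest label. The score of arm $i$ at round $t$ takes values in a totally ordered set. It may depend on $g$, $w$, $K$, $i$, $t$, the internal randomness, and the posterior law of $\mu_i$ and of the future observations of arm $i$.*

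This class contains the Gittins rule, its finite-horizon variants, Bayes-UCB, and Thompson sampling.

### 2.2 Impossibility Results for Generic g

The instances in this section have constant observations. Hence, posteriors never change, each pull of arm $i$ costs $\ell_i:=\mathbb E[g(\Delta_i)]$ in expectation, and it is optimal to always pull an arm minimizing $\ell_i$.

**Theorem 1** (The Perception Must Be Known). *Let $g$ and $h$ be perceptions that are positive on $(0,\infty)$, and fix $w$. If one algorithm is $C$-competitive for both, then $g(x)/h(x)\le 4C^2\,g(y)/h(y)$ for all $x,y>0$.*

*Proof.* Let $\rho^2:=g(x)h(y)/(g(y)h(x))$, and assume $\rho>1$. Take $\mu_1=0$. Let $\mu_2$ be $x$ with probability $p$ and $-y$ otherwise, where $p\,g(x)=\rho(1-p)g(y)$. Then $\ell_1=\rho\ell_2$ under $g$, and $\ell_2=\rho\ell_1$ under $h$. One of the arms receives at least half of the total weight in expectation, so $C\ge\rho/2$. □

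Consequently, the Gittins rule has an unbounded ratio for every exponent $\alpha\ne1$, and so does Thompson sampling for every $\alpha\neq0$. The next result shows that knowing $g$ does not always suffice for an index algorithm.

**Theorem 2** (Lower Bound for Index Algorithms). *Fix a perception $g$ and weights $w$, and suppose that some index algorithm is $C$-competitive. Then $g(2x)\le16C^2g(x)$ for all $x>0$. If $C=1$, then $g$ is linear.*

*Proof.* We construct pairs of three-armed priors that differ only in arm 3. Arm 1 uniquely minimizes $\ell_i$ under one prior, and arm 2 under the other. At every round, the probability that arm 1 is ranked above arm 2 is the same under both priors. Thus, under one of them, the non-minimizing arms receive at least half of the total weight in expectation.

Let $\mu_1=0$. Let $\mu_2$ and $\mu_3$ equal $x$ with probabilities $p$ and $r$, respectively, and $-y$ otherwise. With $a=g(x)$, $b=g(y)$, and $c=g(x+y)$,

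$$\ell_1=(p+r-pr)a,\qquad \ell_2=(1-p)\big((1-r)b+rc\big),\qquad \ell_3=(1-r)\big((1-p)b+pc\big).$$

*Case $g(x)>0$.* Take $y=x$ and $\rho:=\sqrt{c/a}$. We may assume $\rho>2$. Let $p=1-1/\rho$.

- For $r=0$, we have $\ell_2=a/\rho$ and $\ell_1,\ell_3\ge a/2$.
- For $r=1/2$, we have $\ell_1\le a$ and $\ell_2,\ell_3\ge\rho a/2$.

Therefore $C\ge\rho/4$, which is the first claim.

*Case $g(x)=0<g(2x)$.* Modify the construction so that $\mu_2$ is $2x$ with probability $p<1/3$ and $-x$ otherwise, while $\mu_3$ is $x$ with probability $r$ and $-2x$ otherwise.

- For $r=0$, only arm 2 has zero loss.
- For $r=1/2$, we have $\ell_1=p\,g(2x)$ and $\ell_2,\ell_3\ge(1-p)g(2x)/2$.

Letting $p\to0$ excludes every finite $C$. So this case cannot occur, and $g$ is positive on $(0,\infty)$.

*Exact optimality.* A monotone additive function is linear. If $g$ is not linear, choose $x,y>0$ with $c\ne a+b$ in the original construction. Then

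$$\ell_2-\ell_1=(1-r)\big[(1-p)b-pa\big]+r\big[(1-p)c-a\big],\qquad \ell_3-\ell_2=(p-r)c.$$

At $p_0=b/(a+b)$, the first bracket changes sign and the second is nonzero. For $p$ close to $p_0$ on the appropriate side, $\ell_2-\ell_1$ has opposite signs at $r=0$ and $r=p_0/2$, and $\ell_3>\ell_2$ in both cases. Hence $C>1$. □

This motivates our only assumption.

**Assumption 1** (Doubling Perception). *There is $\Lambda\ge1$ such that $g(x+y)\le\Lambda\big(g(x)+g(y)\big)$ for all $x,y\ge0$.*

By monotonicity, this is equivalent to $g(2x)=O(g(x))$ uniformly in $x$. Subadditive perceptions have $\Lambda=1$. They include all concave ones, such as $(\cdot)^\alpha$ for $\alpha\in[0,1]$. For $\alpha\ge1$, the function $(\cdot)^\alpha$ has $\Lambda=2^{\alpha-1}$.

## 3. Discounted Analysis

We define the index (Section 3.1) and prove that Assumption 1 is also sufficient (Section 3.2).

### 3.1 The g-Gittins Index

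Let $G$ be the odd extension of $g$ to $\mathbb R$. Suppose that the only alternative to arm $i$ has a known value $m$. Pulling arm $i$ instead of the alternative then saves exactly $G(\mu_i-m)$ in $g$-regret. The index is the value of $m$ at which the agent is indifferent between trying arm $i$ and abandoning it.

If $g$ has jumps, such an $m$ may not exist, so we fill in the jumps. A *level* is a pair $\lambda=(m,\theta)\in\mathbb R\times[-1,1]$, and levels are ordered lexicographically. Writing $G(x\pm)$ for one-sided limits, define

$$u_\lambda(v):=\begin{cases}(1-|\theta|)\,G(v-m)+|\theta|\,G((v-m)+)&\text{if }\theta\le0,\\ (1-\theta)\,G(v-m)+\theta\, G((v-m)-)&\text{if }\theta>0.\end{cases}$$

For continuous $g$, the coordinate $\theta$ plays no role and $u_\lambda(v)=G(v-m)$.

**Definition 3** ($g$-Gittins index). *For a history $h$ of observations of arm $i$, let*

$$Q_i(h,\lambda):=\sup_{\tau\ge1}\mathbb E\Big[\sum_{s=0}^{\tau-1}\gamma^s\,u_\lambda(\mu_i)\,\Big|\,h\Big],\qquad \nu_i(h):=\sup\{\lambda:Q_i(h,\lambda)\ge0\},$$

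*where $\tau$ ranges over the stopping times of the future observations of arm $i$.*

For linear $g$, this is the Gittins index. For an arm about which nothing more can be learned, it is a posterior M-estimate of location: a median for $(\cdot)^0$ and the mean for $(\cdot)^1$.

> **Algorithm 1** `g-Gittins`.
>
> **Require:** prior, perception $g$, discount $\gamma$
>
> 1. Set $h_i\leftarrow\emptyset$ for all $i\in[\![K]\!]$.
> 2. At each round $t$, pull $I_t\in\arg\max_i\nu_i(h_i)$, breaking ties toward the smallest label, and append the observation to $h_{I_t}$.

### 3.2 Upper Bound for `g-Gittins`

**Theorem 3** (Index Theorem for the $g$-Regret). *Let $g$ satisfy Assumption 1 and set $C_\Lambda:=1+\Lambda+2\Lambda^2$. For every $K$, every prior, and every $\gamma\in(0,1)$,*

$$R_g(\texttt{g-Gittins},\gamma)\le C_\Lambda\,R_g^*(\gamma).$$

*Proof Sketch.* See Appendix A for the complete argument. We give every arm a geometric lifetime, measured in its own pulls. The discounted regret is then proportional to the expected loss of the first arm to expire. Let $W$ be this arm for `g-Gittins`, and $W'$ for a competitor run on the same data. Let $Z$ be the lowest index at which `g-Gittins` pulls $W$.

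On the event $W\ne W'$, optimal stopping shows that $u_Z(\mu_W)$ is nonnegative on average and $u_Z(\mu_{W'})$ is nonpositive on average. Each inequality remains true after weighting by a nonnegative function of the hidden values of the *other* arms (Lemma 3). We then find weights $\psi$ and $\varphi$ of this kind for which

$$g(\Delta_W)+\psi\,u_Z(\mu_W)\le C_\Lambda\, g(\Delta_{W'})+\varphi\,u_Z(\mu_{W'})$$

holds pointwise (Lemma 4). Taking expectations finishes the proof. □

Together with Theorem 2 and Gittins' theorem, this gives a characterization.

**Corollary 4.** *Fix a perception $g$ and a discount $\gamma$. An optimal index algorithm exists if and only if $g$ is linear. A constant-competitive index algorithm exists if and only if $g$ is doubling. For $g=(\cdot)^\alpha$, `g-Gittins` is $4$-competitive if $\alpha\le1$, and $(1+2^{\alpha-1}+2^{2\alpha-1})$-competitive if $\alpha\ge1$.*

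**Remark 1** (The factor 4 is attained). *Let $g(x)=\max\{1,x\}$ for $x>0$, which is subadditive, and let the observations be constant. Let $\mu_1$ be uniform on $\{-1,1/2\}$. Let $\mu_2$ be $1$ with probability $1/2-\eta$ and $-1/2$ otherwise. At level $(0,0)$, we have $Q_1=0>Q_2$, so `g-Gittins` always pulls arm 1. As $\eta\downarrow0$, we have $\ell_1\to1$ and $\ell_2\to1/4$.*

## 4. Finite-Horizon Analysis

The guarantee transfers to the finite horizons considered by Mussi and Metelli (2025). It also covers round-dependent perceptions of the form $g_t=w_t\,g$ with nonincreasing weights.

**Theorem 5** (Finite-Horizon Upper Bound). *Let $g$ satisfy Assumption 1 and let $T\in\mathbb N$.*

*(a) With $\gamma=2^{-1/T}$, `g-Gittins` is $4C_\Lambda$-competitive for horizon $T$.*

*(b) A single algorithm is $16C_\Lambda$-competitive simultaneously for all nonincreasing weights supported on $[\![T]\!]$. In particular, this holds for all horizons up to $T$.*

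*Proof Sketch.* See Appendix B. For (a), repeating the first $T$ actions of an algorithm periodically bounds the discounted optimum by the finite-horizon one. For (b), we restart `g-Gittins` on a sequence of horizons whose regret bounds double. □

## 5. Computational Analysis

In a *finite-state instance*, the observations of each arm are the states of a finite Markov chain. Each state determines the posterior of $\mu_i$ on a common finite set $\mathcal V$. The input lists the transitions, the posteriors, $\gamma$, and the values of $g$ on the distances between points of $\mathcal V$. All numbers are rational and written in binary. The joint state space is exponential in $K$.

### 5.1 Lower Bound for Threshold Perceptions

Theorem 2 excludes index algorithms for perceptions that ignore small gaps. For these perceptions, there is also a computational obstacle. The *Almost-Exponential Time Hypothesis* (Almost-ETH) of Manurangsi (2026) states that, for every $c>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-c}})$.

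**Theorem 6** (Hardness of Approximation). *Let $g(x)=\mathbb 1\{x>1/4\}$ or $g(x)=\max\{0,x-1/4\}$, and let $\epsilon\in(0,1)$. Under Almost-ETH, no polynomial-time algorithm approximates $R^*_g(\gamma)$ within a factor $2^{(\log K)^{1-\epsilon}}$ on finite-state instances with values in $[0,1]$.*

*Proof Sketch.* See Appendix C.1. We amplify the effect in Example 1. The vertices of a graph become expensive arms that reveal random labels. An arm associated with an edge becomes almost free once both endpoints are seen to carry its label. Finding such an arm cheaply requires a dense subgraph. □

### 5.2 Upper Bound for Doubling Perceptions

**Theorem 7** (Polynomial-Time Approximation). *Let $g$ satisfy Assumption 1. For finite-state instances, a $C_\Lambda$-competitive algorithm and its exact discounted $g$-regret can be computed in polynomial time. In particular, $R_g^*(\gamma)$ can be approximated within a factor $C_\Lambda$.*

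*Proof Sketch.* See Appendix C.2. We interpolate the utilities linearly between the points of $\mathcal V$. This preserves Theorem 3, and each index can then be found by linear programming. □

## 6. Related Works

We discuss nonlinear regret, index theorems, and comparisons with the Bayes optimum.

**Nonlinear Regret.** The $g$-regret is due to Mussi and Metelli (2025). Perceptions that vanish below a threshold were studied as *lenient regret* by Merlis and Mannor (2021). Both works are frequentist. In decision theory, nonlinear functions of the shortfall go back to Bell (1982) and Loomes and Sugden (1982). Bikhchandani and Segal (2011) showed that transitive regret preferences reduce to expected utility, and the last claim of Theorem 2 is in the same spirit.

**Index Theorems.** Calibration against a known arm is due to Gittins (1979). The running minimum of the index, used in Lemma 3, is the prevailing charge of Weber (1992). Related terminating formulations appear in Dumitriu et al. (2003) and Kleinberg et al. (2016). Index results also exist for exponential utility (Denardo et al., 2007) and nonlinear expectations (Cohen and Treetanthiploet, 2022). In those models, the payoff of a pull does not depend on the hidden values of the other arms. To handle that dependence, we restrict the prevailing-charge argument to the event on which two algorithms disagree, and we weight it by the other arms' values.

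**Comparisons with the Bayes Optimum.** Guha and Munagala (2013) approximate the optimal *reward* within constant factors, which gives no multiplicative bound on the regret. For mistakes, Guha and Munagala (2014) proved that Thompson sampling is 2-competitive with two arms, and Sellke and Valiant (2026) proved it for any number of arms. We use the observation model of the latter work.

When the best arm is unique, their factor for $(\cdot)^0$ is better than ours. With ties, they count a pull of any arm other than one designated maximizer as a mistake. Under $g=(\cdot)^0$, all maximizers are free, and Thompson sampling with their tie-breaking rule has an infinite ratio: take $\mu_1$ uniform on $\{0,1\}$ and $\mu_2=1$. Theorem 3 covers this case too.

## 7. Discussion and Conclusions

Against the Bayes optimum, the perception does change how an agent should explore. For doubling perceptions, it is enough to change the one-armed stopping problem that defines the index, and for no other perception does any index suffice. Table 1 collects the results.

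| Perception | Earlier ratio | This paper |
|---|---|---|
| Linear | $1$ (Gittins, 1979) | The only case with an optimal index |
| $(\cdot)^0$, unique best arm | $2$ (Sellke and Valiant, 2026) | $4$, also with ties |
| Subadditive | none known to us | $4$, tight for `g-Gittins` over the class |
| $(\cdot)^2$ | none known to us | $11$ |
| Doubling, smallest constant $\Lambda$ | none known to us | Best index ratio in $[\sqrt\Lambda/4,\ C_\Lambda]$ |
| Not doubling | none known to us | No competitive index algorithm |

*Table 1: Competitive ratios for the discounted Bayesian $g$-regret with independent arms.*

Three questions remain open. The first is the correct dependence on $\Lambda$. The second is whether Theorem 6, whose construction uses a discount exponentially close to one, extends to polynomial horizons. The third is whether threshold perceptions become tractable when the algorithm is allowed a larger threshold than its competitor.

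## Appendix A. Omitted Proofs of the Discounted Analysis (Section 3)

Assumption 1 holds throughout. We write $x_+:=\max\{x,0\}$ and $\mu^*_{-i}:=\max_{j\ne i}\mu_j$.

### A.1 Levels and Indices

At level $\lambda=(m,\theta)$, call a value $v$ *high* if $v>m$, or if $v=m$ and $\theta\le0$. Call it *low* otherwise.

**Lemma 1.** *The function $u=u_\lambda$ is nondecreasing, nonpositive on low values, and nonnegative on high values. Let $v\le v'$. If both are low or both are high, then*

$$g(v'-v)\le\max\{|u(v)|,|u(v')|\}\le\Lambda\big(\min\{|u(v)|,|u(v')|\}+g(v'-v)\big).\tag{1}$$

*If $v$ is low and $v'$ is high, then*

$$\max\{|u(v)|,|u(v')|\}\le g(v'-v)\le\Lambda\big(|u(v)|+|u(v')|\big).\tag{2}$$

*Proof.* Call $c\in\mathbb R$ compatible if the low members of $\{v,v'\}$ are at most $c$ and the high members are at least $c$. The largest of $|v-c|$, $|v'-c|$, and $v'-v$ is the sum of the other two. Hence, monotonicity and Assumption 1 give all the claims for $G(\cdot-c)$ whenever $c$ is compatible.

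Once the sides of $v$ and $v'$ are fixed, the claims are linear inequalities in $(u(v),u(v'))$. They are therefore preserved by limits and convex combinations. The point $c=m$ is compatible. So is every $c$ slightly below $m$ if $\theta\le0$, and every $c$ slightly above $m$ if $\theta>0$. Finally, $u_\lambda$ is a convex combination of $G(\cdot-m)$ and the limit of $G(\cdot-c)$ from that side. □

**Lemma 2.** *For almost every history $h$, the index $\nu_i(h)$ is a well-defined level, and*

$$Q_i(h,\lambda)\ge0\ \text{ if }\lambda\le\nu_i(h),\qquad Q_i(h,\lambda)\le0\ \text{ if }\lambda\ge\nu_i(h).\tag{3}$$

*If $h'$ denotes $h$ followed by the next observation, then, for all $\lambda$,*

$$Q_i(h,\lambda)=\mathbb E\big[u_\lambda(\mu_i)+\gamma\,Q_i(h',\lambda)_+\,\big|\,h\big].\tag{4}$$

*Proof.* Fix consistent regular conditional laws. We have $|u_\lambda(\mu_i)|\le g(|\mu_i|+|m|+1)$, which is integrable by Assumption 1. Equation (4) is the Bellman equation of discounted optimal stopping. The function $Q_i$ is the limit of the finite-horizon backward recursions, so it is jointly measurable.

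For fixed $v$, the map $\lambda\mapsto u_\lambda(v)$ is nonincreasing. It is also continuous along monotone sequences of levels. This is clear if the first coordinate is eventually constant. If instead it increases to $m$ without reaching it, the limiting level is $(m,-1)$ and the utilities tend to $G((v-m)+)=u_{(m,-1)}(v)$. The decreasing case is symmetric. Since

$$|Q_i(h,\lambda)-Q_i(h,\lambda')|\le\frac{\mathbb E[|u_\lambda(\mu_i)-u_{\lambda'}(\mu_i)|\mid h]}{1-\gamma},$$

the nonincreasing function $Q_i(h,\cdot)$ has the same continuity, by dominated convergence.

Writing $u=u_\lambda(\mu_i)$, we have

$$\mathbb E[u\mid h]\le Q_i(h,\lambda)\le\frac{\mathbb E[u_+\mid h]}{1-\gamma}-\mathbb E[(-u)_+\mid h].$$

As $g\not\equiv0$, it follows that $Q_i$ is positive for very negative $m$ and negative for very large $m$. Thus, the supremum defining $\nu_i(h)$ exists. Its coordinates are suprema over rationals, so it is measurable. Every level is the limit of a strictly increasing sequence and of a strictly decreasing one. Continuity then gives $Q_i(h,\nu_i(h))=0$, and (3) follows. □

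### A.2 The Exchange Inequalities

Draw *lifetimes* $L_1,\dots,L_K$, independent of each other and of everything else, with $\mathbb P(L_i=n+1)=(1-\gamma)\gamma^n$ for $n\ge0$. Algorithms do not observe them. A run *ends* at the first round in which some arm $i$ receives its $L_i$-th pull, and that arm is called *terminal*.

Given the values, the observations, and the internal randomness, the sequence of pulls is fixed. The run then ends at round $t$ with probability $(1-\gamma)\gamma^{t-1}$.

Run `g-Gittins` and an arbitrary algorithm $\mathfrak A$ on the same values, observations, and lifetimes. Let $W$ and $W'$ be their terminal arms. Then

$$(1-\gamma)R_g(\texttt{g-Gittins},\gamma)=\mathbb E[g(\Delta_W)],\qquad(1-\gamma)R_g(\mathfrak A,\gamma)=\mathbb E[g(\Delta_{W'})].\tag{5}$$

Let $H_{i,n}:=(X_{i,1},\dots,X_{i,n})$, and define

$$\kappa_{i,n}:=\min_{0\le s\le n}\nu_i(H_{i,s}),\qquad Z_i:=\kappa_{i,L_i-1},\qquad Z:=\max_iZ_i.$$

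We claim that $W$ is the smallest label $i$ with $Z_i=Z$. At every decision up to the end of the run, the index of this arm is at least $Z_i$. To become terminal, another arm $j$ would have to be pulled at some round while its index equals $Z_j$. At that round, `g-Gittins` would prefer $i$. This proves the claim.

**Lemma 3** (Exchange Inequalities). *Let $f(v,\lambda)\ge0$ be bounded and measurable, and suppose that it vanishes when the first coordinate of $\lambda$ is outside a bounded interval. Then*

$$\mathbb E\big[\mathbb 1\{W\ne W'\}\,f(\mu^*_{-W},Z)\,u_Z(\mu_W)\big]\ge0,\tag{6}$$

$$\mathbb E\big[\mathbb 1\{W\ne W'\}\,f(\mu^*_{-W'},Z)\,u_Z(\mu_{W'})\big]\le0.\tag{7}$$

*Proof.* Fix an arm $i$. Condition on the internal randomness of $\mathfrak A$ and on the values, observations, and lifetimes of all the other arms. By independence, the law of arm $i$ and of $L_i$ is unchanged. We drop the subscript $i$ and write $f(\lambda)$ for $f(\mu^*_{-i},\lambda)$. The level $z:=\max_{j\ne i}Z_j$ is now fixed. Set $\rho_n:=\max\{\kappa_n,z\}$, so that $Z=\rho_{L-1}$.

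**Two stopping times.** Let $\tau$ be the first $n\ge0$ at which $\kappa_n$ loses to $z$, with ties broken by label as above. Since $\kappa_n$ is nonincreasing, $W=i$ if and only if $L\le\tau$.

Next, run $\mathfrak A$ while ignoring $L$. Let $\sigma$ be the number of pulls of arm $i$ before another arm reaches its lifetime, with $\sigma=\infty$ if this never happens. Then $W'=i$ if and only if $L\le\sigma$. The event $\{\sigma>n\}$ is determined by $H_n$.

Thus, $\sigma$ and $\tau$ are possibly infinite stopping times of $(H_n)$ that do not depend on $L$, and

$$\{W=i\ne W'\}=\{\sigma<L\le\tau\},\qquad\{W'=i\ne W\}=\{\tau<L\le\sigma\}.\tag{8}$$

**A potential.** Define $S_n:=f(\rho_n)\,Q(H_n,\rho_n)_+\ge0$. Equation (3) gives three facts.

1. If $n<\tau$, then $\rho_n=\kappa_n\le\nu(H_n)$. Hence $Q(H_n,\rho_n)\ge0$.
2. If $\tau<\infty$, then $\nu(H_\tau)=\kappa_\tau\le z=\rho_\tau$. Hence $S_\tau=0$.
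3. We have $f(\rho_n)\,Q(H_{n+1},\rho_n)_+=S_{n+1}$. This is immediate if $\rho_{n+1}=\rho_n$. Otherwise, $\nu(H_{n+1})=\kappa_{n+1}\le\rho_{n+1}<\rho_n$, and both sides vanish.

Apply (4) at level $\rho_n$ and multiply by $f(\rho_n)$. By Fact 3,

$$\mathbb E[f(\rho_n)u_{\rho_n}(\mu)\mid H_n]\le S_n-\gamma\,\mathbb E[S_{n+1}\mid H_n].\tag{9}$$

By Fact 1, equality holds on $\{n<\tau\}$.

**Telescoping.** For stopping times $a$ and $b$ of $(H_n)$, let $J(a,b):=\mathbb E[\mathbb 1\{a<L\le b\}f(Z)u_Z(\mu)]$. Summing over the value of $L$ and using (9),

$$\begin{aligned}J(a,b)&=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb E\big[\mathbb 1\{a\le n<b\}f(\rho_n)u_{\rho_n}(\mu)\big]\\&\le(1-\gamma)\,\mathbb E\big[\mathbb 1\{a<b\}(\gamma^aS_a-\gamma^bS_b)\big],\end{aligned}$$

where $\gamma^\infty S_\infty:=0$. Equality holds when $b=\tau$. All the series converge absolutely, because the assumption on $f$ bounds $|f(\lambda)u_\lambda(\mu)|$ by one integrable variable, uniformly in $\lambda$ and in the conditioning.

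Fact 2 now gives $J(\sigma,\tau)\ge0$ and $J(\tau,\sigma)\le0$. By (8), removing the conditioning and summing over $i$ proves (6) and (7). □

### A.3 The Pointwise Inequality

Define the weights

$$\psi(v,\lambda):=\begin{cases}1+\Lambda^2&\text{if $v$ is low at }\lambda,\\ \Lambda&\text{if $v$ is high at }\lambda,\end{cases}\qquad\varphi(v,\lambda):=\begin{cases}\Lambda&\text{if $v$ is low at }\lambda,\\ \Lambda+\Lambda^2&\text{if $v$ is high at }\lambda.\end{cases}$$

**Lemma 4.** *For all real $\mu_1,\dots,\mu_K$, all levels $\lambda$, and all $i\ne j$,*

$$g(\Delta_i)+\psi(\mu^*_{-i},\lambda)\,u_\lambda(\mu_i)\le C_\Lambda\,g(\Delta_j)+\varphi(\mu^*_{-j},\lambda)\,u_\lambda(\mu_j).$$

*Proof.* Write $X=u_\lambda(\mu_i)$, $Y=u_\lambda(\mu_j)$, $U=u_\lambda(\mu^*)$, and $D=g(\Delta_j)$. Let $F$ be the left-hand side. We must show that $F\le C_\Lambda D+\varphi Y$.

**Case 1: $\mu^*$ is low.** All values are low, so $\psi=1+\Lambda^2$ and $\varphi=\Lambda$. By (1), we have $g(\Delta_i)\le|X|$ and $|Y|\le\Lambda(|U|+D)\le\Lambda(|X|+D)$. Hence

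$$F\le-\Lambda^2|X|\le\Lambda^2D-\Lambda|Y|=\Lambda^2D+\varphi Y.$$

In the remaining cases $\mu^*$ is high, and one of the following bounds applies.

- (i) If $\mu_i$ is low, then $\psi=\Lambda$. By (2), $g(\Delta_i)\le\Lambda(U+|X|)$, so $F\le\Lambda U$.
- (ii) If $\mu_i$ and $\mu^*_{-i}$ are high, then $\psi=\Lambda$ and $X\le U$. By (1), $g(\Delta_i)\le U$, so $F\le(1+\Lambda)U$.
- (iii) If $\mu_i$ is high and $\mu^*_{-i}$ is low, then $\mu_i=\mu^*$ and $F=(1+\Lambda^2)U$.

**Case 2: $\mu^*$ is high and $\mu_j$ is low.** Here $\varphi=\Lambda+\Lambda^2$. By (2), $U\le D$ and $|Y|\le D$. Hence

$$F\le(1+\Lambda^2)D=(C_\Lambda-\varphi)D\le C_\Lambda D+\varphi Y.$$

**Case 3: $\mu_j$ is high.** Since $j\ne i$, the value $\mu^*_{-i}$ is high, which excludes (iii).

If $\mu^*_{-j}$ is low, then $\mu_i$ is low, $\mu_j=\mu^*$, and $\varphi=\Lambda$. Bound (i) gives $F\le\Lambda U=\varphi Y$.

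Otherwise, $\varphi=\Lambda+\Lambda^2$. By (1), $U\le\Lambda(Y+D)$, so

$$F\le(1+\Lambda)U\le\varphi\,(Y+D)\le C_\Lambda D+\varphi Y.\qquad\square$$

**Proof of Theorem 3.** Let $E_B$ be the event that the first coordinate of $Z$ lies in $[-B,B]$. On $E_B\cap\{W\ne W'\}$, apply Lemma 4 with $i=W$, $j=W'$, and $\lambda=Z$, and take expectations. Use (6) with $f=\psi\,\mathbb 1\{|m|\le B\}$ and (7) with $f=\varphi\,\mathbb 1\{|m|\le B\}$. This yields

$$\mathbb E\big[g(\Delta_W)\,\mathbb 1_{E_B\cap\{W\ne W'\}}\big]\le C_\Lambda\,\mathbb E\big[g(\Delta_{W'})\,\mathbb 1_{E_B\cap\{W\ne W'\}}\big].$$

Let $B\to\infty$ by monotone convergence. On $\{W=W'\}$, the two losses coincide. Therefore $\mathbb E[g(\Delta_W)]\le C_\Lambda\mathbb E[g(\Delta_{W'})]$. The result follows from (5) by taking the infimum over $\mathfrak A$. □

## Appendix B. Omitted Proofs of the Finite-Horizon Analysis (Section 4)

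**Proof of Theorem 5.** For $t\le T$, let $\gamma_t:=2^{-1/t}$. Let $\mathfrak A_t$ be `g-Gittins` with discount $\gamma_t$, and set $B_t:=2R_g(\mathfrak A_t,\gamma_t)$.

Any algorithm can be run for $t$ rounds and then made to repeat those $t$ pulls periodically. Every period has the same total loss, so $R_g^*(\gamma_t)\le R_g^*(t)/(1-\gamma_t^t)=2R_g^*(t)$. Moreover, the first $t$ discount weights are at least $1/2$. By Theorem 3,

$$R_g(\mathfrak A_t,t)\le B_t\le4C_\Lambda R_g^*(t).\tag{10}$$

This proves (a).

For (b), let $b:=\min_{t\le T}B_t$. If $b=0$, some $\mathfrak A_t$ has zero loss at every round, and we use it. Otherwise, define $T_k:=\max\{t\le T:B_t\le2^kb\}$ for $k\ge0$.

In phase $k$, run $\mathfrak A_{T_k}$ from the prior for $T_k$ rounds. At its $n$-th pull of arm $i$, give it the observation $X_{i,n}$. This observation is available, since arm $i$ has been pulled at least $n$ times overall. By (10), phase $k$ has expected loss at most $2^kb$.

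Fix $t\le T$ and let $k$ be the least nonnegative integer with $B_t\le2^kb$. Then $T_k\ge t$ and $2^kb\le2B_t$. The first $t$ rounds lie in phases $0,\dots,k$, so their expected loss is at most

$$2^{k+1}b\le4B_t\le16C_\Lambda R_g^*(t).$$

Nonincreasing weights supported on $[\![T]\!]$ are nonnegative combinations of these horizons, which completes the proof. □

## Appendix C. Omitted Proofs of the Computational Analysis (Section 5)

### C.1 Lower Bound

The density of a set of $k$ vertices is its number of edges divided by $\binom k2$.

**Lemma 5** (Theorem 1, Manurangsi, 2026). *Assume Almost-ETH, and fix $\epsilon\in(0,1)$. No polynomial-time algorithm, given an $n$-vertex graph and $k\le n$, distinguishes the following two cases: the graph contains a $k$-clique; every set of $k$ vertices has density at most $\delta=2^{-(\log n)^{1-\epsilon}}$.*

**Proof of Theorem 6.** We may assume that $k\ge2$ and that the graph has an edge.

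**Construction.** Take $n$ disjoint copies of the graph, with $N:=n^2$ vertices in total. Create one *probe* arm for each vertex. Create one *option* arm for each pair consisting of an edge and a label in $[\![k^2]\!]$, and number the options $1,\dots,D$. Set

$$\eta:=\frac1{16D},\qquad\beta:=\frac{\eta}{2N^2},\qquad a_j:=\frac12+2j\eta,\qquad b_j:=a_j+\frac14+\eta.$$

- Option $j$ has value $a_j$ with probability $\beta^{D-j}$, and $3/4$ otherwise. Its observations are constant.
- A probe has a uniform label in $[\![k^2]\!]$, and its observations reveal only this label. It *violates* option $j$ if it is an endpoint of the option's edge and its label differs from the option's label. Given its label, its value is $b_j$ with probability $\beta^j$ for each option $j$ that it violates, and $0$ otherwise.

Let $g_0:=g(1/4+\eta)\in[\eta,1]$, $\ell:=g_0\beta^D$, and $\gamma:=1-\ell/N$. The arms are independent, all values lie in $[0,1]$, and the instance has polynomial bit length.

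**Losses.** Call an option *verified* if both endpoints of its edge have been observed to carry its label. Option $j$ has a gap above $1/4$ exactly when its value is $a_j$ and some probe has value $b_l$ with $l\ge j$.

Only the two endpoints of its edge can take the value $b_j$. Given any history, a value $b_l$ with $l>j$ occurs with probability at most $2N\beta^{j+1}\le g_0\beta^j/N$. The posterior expected losses therefore satisfy the following bounds.

- Every option costs at most $3\ell$, and a verified option costs at most $\ell/N$.
- An unverified option costs at least $\ell/2$, because one of its endpoints violates it with posterior probability at least $1/2$.
- A probe costs between $1/8$ and $1$, because its value is $0$ with posterior probability at least $1/2$, while $\mu^*\ge1/2$.

**If there is a $k$-clique.** Probe the clique in one copy after another until two of its labels agree, and then pull the verified option forever. If every copy fails, pull any option forever. Each copy succeeds with probability at least $1-e^{-1/4}\ge1/5$. Hence

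$$R_g^*(\gamma)\le5k+1+3n^2(4/5)^n\le5k+34\le22k.$$

**If every $k$-set has density at most $\delta$.** Let $s:=\lfloor k/\sqrt\delta\rfloor$. The graph has an edge, so $\delta\ge1/k^2$ and $s\le N$.

A set of $r\le s$ vertices in one copy spans at most $\frac12\min\{r^2,\delta\max\{r,k\}^2\}\le\frac12rk\sqrt\delta$ edges. Thus, any $s$ vertices in the union span at most $k^2/2$ edges. Each newly revealed label is uniform given the past, so it matches any given earlier neighbor with probability $1/k^2$. Consequently, with probability at least $1/2$, the first $s$ distinct probes of any algorithm (or all of them, if there are fewer) verify no option.

On this event, consider the first $H:=\lceil1/(2(1-\gamma))\rceil$ rounds, whose discount weights are at least $1/2$. If at least $s$ of them pull probes, the discounted sum of posterior losses is at least $s/16$. Otherwise, no option is verified during these rounds, each round costs at least $\ell/2$, and the sum is at least $H\ell/4\ge N/8\ge s/16$. Therefore

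$$R_g^*(\gamma)\ge\frac s{32}\ge\frac{k}{64\sqrt\delta}.$$

The two cases differ by a factor $\Omega(\delta^{-1/2})$, and $K=N+D$ is polynomial in $n$. Lemma 5, applied with $\epsilon/2$, proves the theorem. □

### C.2 Upper Bound

**Proof of Theorem 7.** Let $\mathcal V=\{v_1<\dots<v_d\}$, where we may assume $d\ge2$. Replace the levels by the interval $[1,d]$. For $\lambda=k+\theta$ with $k=\min\{\lfloor\lambda\rfloor,d-1\}$, define

$$u_\lambda(v):=(1-\theta)\,G(v-v_k)+\theta\,G(v-v_{k+1}).$$

Call $v_1,\dots,v_k$ low and the other values high. Both $v_k$ and $v_{k+1}$ are compatible in the sense of the proof of Lemma 1, so that lemma holds on $\mathcal V$.

For each state $s$, the function $Q(s,\cdot)$ is continuous and nonincreasing, with $Q(s,1)\ge0\ge Q(s,d)$. Thus, (3) and (4) hold as well. Appendices A.2 and A.3 use only these properties, so the resulting algorithm is $C_\Lambda$-competitive.

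**Computing the indices.** Let $P$ be the transition matrix of an arm, and let $r_\lambda(s)$ be the posterior mean of $u_\lambda(\mu)$ in state $s$. The vector $Q(\cdot,\lambda)_+$ is the least solution of $V\ge0$ and $V\ge r_\lambda+\gamma PV$. Hence $Q$ can be computed at all integer levels by linear programming.

If $Q(s,d)=0$, then $\nu(s)=d$. Otherwise, find $k$ with $Q(s,k)\ge0>Q(s,k+1)$. On $[k,k+1]$, the function $Q(s,\cdot)$ is convex and nonincreasing, so its zero is unique. Therefore $\nu(s)-k$ is the value of the linear program

$$\min\{\theta\in[0,1]:\ V\ge0,\ V\ge r_{k+\theta}+\gamma PV,\ V(s)=0\}.$$

**Computing the regret.** Let $p_s$ be the posterior in state $s$. For each index value $z$ and each $v\in\mathcal V$, the probability $F(s)$ of $\{Z_i\ge z,\ \mu_i=v\}$ for an arm started in $s$ is the unique solution of

$$F(s)=\mathbb 1\{\nu(s)\ge z\}\big((1-\gamma)p_s(v)+\gamma(PF)(s)\big).$$

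This gives the law of each pair $(Z_i,\mu_i)$. These pairs are independent, so

$$\mathbb P(W=i,\ \mu_i=v,\ \mu^*_{-i}\le v')=\sum_z\mathbb P(Z_i=z,\ \mu_i=v)\prod_{j\ne i}\mathbb P(Z_j\text{ loses to }z,\ \mu_j\le v'),$$

with ties between $i$ and $j$ broken by label. These polynomially many numbers determine $\mathbb E[g(\Delta_W)]$, and (5) gives the regret. □
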